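\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Greedy}{\mathrm{Greedy}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{pro}{Problem}

\begin{document}
\title{The Approximation Exponent of Continuous Activity Maximization with Arbitrarily Many Marketing Actions Is $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous activity maximization (CAM) divides a budget among $d$ marketing actions in a social network of $n$ users. The goal is to maximize the expected strength of the edges whose two ends both become active. The objective is not DR-submodular, and the published algorithm has only a data-dependent ratio. We determine the best worst-case exponent in $n$ when $d$ is unrestricted, for monotone DR-submodular strategy functions under the IC-model and the LT-model. We give a randomized $O(n^{1/3}\log^2 n)$-approximation whose running time is polynomial in the input size and in the ratio of the total activity strength to the optimum. We prove, with no complexity assumption, that polynomially many value queries cannot achieve ratio $n^{1/3-\varepsilon}$, even when the network is a matching. In these hard instances $d$ is a polynomial in $n$ whose degree depends on $\varepsilon$ and on the query bound. Under the randomized Exponential Time Hypothesis, the same barrier holds for explicit instances with independent strategy activation and $d\le n^{(\log\log n)^{O(1)}}$.
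\end{abstract}

\begin{IEEEkeywords}
Activity Maximization, Lattice, DR-submodular, Social Networks, Approximation Algorithm, Query Complexity, Agreement Testing
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ conversation} about a product needs two people who have heard of it. Influence maximization \cite{kkt} counts informed users one at a time, so its objective has diminishing returns and the greedy algorithm achieves a constant ratio. Activity maximization, introduced by Wang et al.\ \cite{wang}, counts informed pairs of neighbors. Two seeds can then be worth much more together than apart, and the greedy analysis fails.

Guo, Chen and Wu \cite{guo} combined this objective with general marketing strategies. In their problem, continuous activity maximization (CAM), a company invests in $d$ actions, and each of the $n$ users becomes a seed with a probability that depends on the whole investment vector. They place the objective between two DR-submodular functions and apply the sandwich framework \cite{lu}. The resulting ratio depends on how close these functions are to the objective on the given instance. This leaves open what can be guaranteed on every instance.

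We answer this question in terms of the number of users. CAM contains Densest $k$-Subgraph, where the best known exponent is $1/4$ and is only conjectured to be optimal. For CAM the exponent is $1/3$, and its optimality can be proved. Write $T$ for the total activity strength and $\OPT$ for the optimum. All results hold under both the IC-model and the LT-model, for monotone DR-submodular strategy functions.
\begin{enumerate}
\item No algorithm making $\mathrm{poly}(n,d)$ value queries to the strategy functions has ratio $n^{1/3-\varepsilon}$, even with unlimited computation (Theorem \ref{t:query}).
\item Under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm has this ratio even when each action simply targets a listed set of users (Theorem \ref{t:eth}).
\item The objective is within a factor $2$ of a DR-submodular function plus a sum of $n$ products of two DR-submodular functions (Theorem \ref{t:bounds}).
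\item Such sums can be maximized within $O(n^{1/3}\log^2n)$ (Theorem \ref{t:products}). This gives the same ratio for CAM, for any number of actions, budget and granularity, in time polynomial in the input size and $T/\OPT$ (Theorem \ref{t:main}).
\end{enumerate}
The sample size in \cite{guo} has the same kind of dependence on $T/\OPT$. Both lower bounds concern instances with $T/\OPT\le n$, so they match the algorithm. They use many more actions than users, and make no claim about personalized marketing, where $d=n$.

\textbf{Organization:} Sec.~II reviews earlier work and Sec.~III defines the problem. Sec.~IV proves the two hardness results. Sec.~V bounds the objective from both sides, Sec.~VI gives the algorithm, and Sec.~VII concludes.

\section{Related Work}
General marketing strategies go back to Kempe et al.\ \cite{kkt}. Chen, Wu and Yu \cite{cwy} made influence maximization on a lattice scalable with reverse influence sampling \cite{borgs,imm}. DR-submodularity on a lattice is due to Soma and Yoshida \cite{soma}. The guarantees for activity maximization in \cite{wang,guo} are data-dependent. Wang et al.\ observed that the problem contains Densest $k$-Subgraph, so it inherits, for instance, Manurangsi's ETH-hardness factor $n^{1/(\log\log n)^{O(1)}}$ \cite{man}. We know of no earlier polynomial lower bound for CAM that is unconditional or rests on ETH.

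For Densest $k$-Subgraph, Feige, Kortsarz and Peleg \cite{fkp} obtained ratio $O(n^{1/3})$, and slightly better, by balancing several procedures. Bhaskara et al.\ \cite{bccfv} reached $O(n^{1/4+\varepsilon})$. Ashley et al.\ \cite{ashley} gave a square-root approximation for the related problem of covering elements twice. Our algorithm follows the balancing plan of \cite{fkp}, with each end of an edge replaced by an arbitrary monotone submodular function.

Our query lower bound uses a fractional form of the matroid rank functions of Balcan and Harvey \cite{bh}. It also uses the idea of Raz and Safra \cite{rs} that consistency between low-degree polynomials is almost transitive, and an exchange argument of Gy\'arf\'as, Hubenko and Solymosi \cite{ghs} for finding cliques. Our ETH reduction starts from the construction of Dinur and Manurangsi \cite{dm}, and like them we analyze walks in a consistency graph. Their agreement theorem has one local assignment per set. A budget cannot enforce that restriction, so we prove a version that allows many.

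\section{Problem Formulation}
\subsection{Influence Model and Realization}
The network is a directed graph $G=(V,E)$ with $n\ge2$ users and $m$ edges. In a realization, each user independently chooses which of its incoming edges are live. Under the independent cascade (IC) model, each edge $(u,v)$ is live independently with probability $p_{uv}$. Under the linear threshold (LT) model, $v$ chooses at most one incoming edge, and chooses $(u,v)$ with probability $b_{uv}$. Let $R(v)$ be the set of users with a live path to $v$, including $v$. Given a seed set $S$, the user $v$ is \emph{active} if $S\cap R(v)\ne\emptyset$.

\subsection{Problem Definition}
Let $\mathcal X=\{0,t,2t,\dots\}^d$. A function $g$ on $\mathcal X$ is \emph{DR-submodular} if $g(\vec x+t\vec e_j)-g(\vec x)$ is nonincreasing in $\vec x$ for every $j$. Under a strategy $\vec x\in\mathcal X$, each user $u$ joins $S$ independently with probability $h_u(\vec x)$. As in \cite{guo}, the \emph{strategy functions} $h_u:\mathcal X\to[0,1]$ are monotone and DR-submodular. Each edge has a strength $A_{uv}\ge0$, and $T=\sum_{(u,v)\in E}A_{uv}$.

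\begin{pro}[CAM \cite{guo}]
Given a budget $k$, maximize
\[
f_c(\vec x)=\sum_{(u,v)\in E}A_{uv}\Pr[u\text{ and }v\text{ are active}]
\]
over the feasible strategies, namely those $\vec x\in\mathcal X$ with $\sum_jx_j\le k$.
\end{pro}

A feasible $\vec x$ is a \emph{$\rho$-approximation} if $f_c(\vec x)\ge\OPT/\rho$. A \emph{value query} returns $h_u(\vec x)$ for any $u$ and any $\vec x\in\mathcal X$. Queries and arithmetic operations have unit cost. A \emph{coverage instance} lists a set $V_j$ of targeted users for each action $j$, and has
\[
h_u(\vec x)=1-\prod_{j:\,u\in V_j}\bigl(1-\min\{1,x_j\}\bigr).
\]
This is a case of independent strategy activation, so these functions are monotone and DR-submodular \cite[Lemma 4]{cwy}.

\section{Hardness of CAM}
Fix $0<\varepsilon<1/3$ and any granularity $t$ such that $1/t$ is an integer. Both constructions use the \emph{matching network}. It consists of $n/2$ disjoint edges $(u_i,v_i)$, each of strength $1$ and with diffusion probability or weight $2/n$. Under either model,
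\begin{equation}\label{e:match}
\sum_ih_{u_i}(\vec x)h_{v_i}(\vec x)\le f_c(\vec x)\le1+\sum_ih_{u_i}(\vec x)h_{v_i}(\vec x).
\end{equation}
Parameters introduced in a subsection are local to it.

\subsection{An Unconditional Query Bound}
\begin{thm}\label{t:query}
For every $C\ge1$ there is $C'=C'(\varepsilon,C)$ such that the following holds for infinitely many $n$. There is a distribution over CAM instances on the matching network, with $k\le d\le n^{C'}$ and $\OPT\ge1$, on which every randomized algorithm making at most $(n+d)^C$ value queries finds an $n^{1/3-\varepsilon}$-approximation with probability $o(1)$.
\end{thm}

The actions will be pieces of codewords. We show that actions can reinforce one another substantially only if they come from a few prescribed blocks. We then make all blocks saturate early, except the block of one hidden codeword.

Put $J=\lceil2/\varepsilon\rceil$ and $c=50J+3$. Let $D$ be a constant to be chosen, let $q$ be a sufficiently large prime, and put $\Delta=\lceil q^{3/J}\rceil$. Let $\mathcal P$ be the space of polynomials on $\mathbb F_q^2$ of total degree at most $D$. Its dimension is $b=\binom{D+2}2$.
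\begin{itemize}
\item A \emph{point} is a pair $(z,f)$, where $z\in\mathbb F_q^2$ is its \emph{position} and $f\in\mathcal P^{\otimes2}$ is a symmetric function of two positions.
\item A \emph{codeword} is a symmetric function $P\in\mathcal P^{\otimes3}$ of three positions. We identify it with its $q^2$ points $(z,P(z,\cdot,\cdot))$.
\item A \emph{curve} is the graph in $\mathbb F_q^2$ of a univariate polynomial of degree at most $c$. There are $q^{c+1}$ curves, and $q^c$ of them pass through each position.
\item An \emph{action} is the set of the $q$ points of some codeword over some curve. Let $d$ be the number of distinct actions.
\item A \emph{block} is either the set $B_P$ of all actions contained in a codeword $P$, or the set of all actions over one curve.
\end{itemize}
An action is specified by a curve and $b^2$ univariate polynomials of degree at most $cD$. Hence $q^{c+1}\le d\le q^{c+1+(cD+1)b^2}$. There are $q^{\binom{b+2}3}\ge q^{b^3/6}$ codewords. Since $b>D^2/2$, we can fix $D$ so that there are at least $d^{C+2}$ codewords.

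Call a set of points \emph{thin} if some nonzero $\lambda\in\mathcal P$ vanishes at all their positions. On the graph of $\rho$, the polynomial $\lambda(\xi_1,\xi_2)$ restricts to a univariate polynomial of degree at most $cD$. This restriction is zero only if $\xi_2-\rho(\xi_1)$ divides $\lambda$, which happens for at most $D$ curves. Applying this also to the coefficients of a difference of two codewords, we obtain three facts.
\begin{itemize}
\item[(F1)] Outside at most $D$ blocks, every action has at most $cD$ points in a given thin set.
\item[(F2)] An action outside $B_P$ has at most $cD$ points in $P$.
\item[(F3)] Two distinct blocks share at most $D$ actions.
\end{itemize}
Call $(z,f)$ and $(z',f')$ \emph{compatible} if $f(z',\cdot)=f'(z,\cdot)$. Every point is compatible with itself. The points of a codeword, and hence of an action, are pairwise compatible.

\begin{lem}\label{l:compat}
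(a) The points compatible with both of two incompatible points form a thin set. (b) A set of pairwise compatible points is thin or is contained in a codeword.
\end{lem}
\begin{proof}
(a) If $(z'',f'')$ is compatible with $(z,f)$ and $(z',f')$, then
\[
f(z',z'')=f(z'',z')=f''(z,z')=f''(z',z)=f'(z'',z)=f'(z,z'').
\]
So the nonzero polynomial $f(z',\cdot)-f'(z,\cdot)$ vanishes at $z''$.

(b) If the set is not thin, it contains points $(z_i,f_i)$, $i\in[b]$, such that the evaluations at the $z_i$ form a basis of the dual of $\mathcal P$. Let $\lambda_1,\dots,\lambda_b\in\mathcal P$ be the dual basis, and put $P(z,\cdot,\cdot)=\sum_i\lambda_i(z)f_i$. This function is symmetric in its last two arguments. Compatibility gives $P(z_i,z_j,\cdot)=P(z_j,z_i,\cdot)$, so it is also symmetric in the first two. Any $(z,f)$ in the set satisfies $f(z_i,\cdot)=f_i(z,\cdot)=P(z,z_i,\cdot)$ for all $i$. Thus $f=P(z,\cdot,\cdot)$.
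\end{proof}

In the next lemma it is essential that the number of blocks does not depend on $c$ or $D$.

\begin{lem}\label{l:cover}
For every set $Y$ of at most $q^4$ points, the actions with more than $\Delta$ points in $Y$ are covered by at most $q^{25J}$ blocks.
\end{lem}
\begin{proof}
Put $w=\lceil q^{1/J}\rceil$. Starting from $Y$, repeatedly delete a thin subset containing more than a $1/(4w^2)$ fraction of the current set. This stops after at most $16w^2\ln q+1$ deletions, at a set $Y'$. For $y\in Y'$, let $Y_y$ be the set of points of $Y'$ compatible with $y$. Call $y$ \emph{heavy} if $|Y_y|>|Y'|/w$, and \emph{light} otherwise.

Let $Z$ be a largest set of pairwise incompatible heavy points. By Lemma \ref{l:compat}(a), $|Y_y\cap Y_{y'}|\le|Y'|/(4w^2)$ for distinct $y,y'\in Z$. If $|Z|\ge2w$, then $2w$ of these sets would have a union larger than $2|Y'|-\binom{2w}2|Y'|/(4w^2)>|Y'|$. Hence $|Z|<2w$.

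Every heavy point is compatible with a member of $Z$. Those compatible with at least two members lie in at most $2w^2$ thin sets. Those compatible with a given $y\in Z$ and no other member are pairwise compatible, since otherwise two of them could replace $y$ and enlarge $Z$. By Lemma \ref{l:compat}(b), the deleted and heavy points are therefore covered by at most $\Lambda=20w^2\ln q$ sets, each thin or contained in a codeword. By (F1) and (F2), there are at most $D\Lambda\le q$ blocks outside which every action has at most $\Delta_0=cD\Lambda$ deleted or heavy points.

We now prove by induction on $j$ that, if also $|Y|<w^j$, the actions with more than $j\Delta_0$ points in $Y$ are covered by at most $q^{5j}$ blocks. For $j=0$ the set $Y$ is empty. For $j\ge1$, take such an action outside the blocks just found. It has more than $(j-1)\Delta_0$ light points. If $y$ is one of them, then all of them lie in $Y_y$, and $|Y_y|<w^{j-1}$. Applying the induction hypothesis to $Y_y$ for every light $y$ uses at most $q+q^4q^{5(j-1)}\le q^{5j}$ blocks in total.

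Take $j=5J$. Then $w^j>q^4$ and $j\Delta_0=O(q^{2/J}\log q)\le\Delta$.
\end{proof}

\begin{lem}\label{l:hash}
There is a map $\pi$ from the points to $[q^3]$ with the following properties.
\begin{itemize}
\item[(a)] $|\pi(P)|\ge q^2/2$ for every codeword $P$.
\item[(b)] For every $I\subseteq[q^3]$ of size $q^2$, there is a set $Y$ of at most $q^4$ points such that every action has at most $\Delta$ points in $\pi^{-1}(I)\setminus Y$.
\end{itemize}
\end{lem}
\begin{proof}
Choose $\pi$ uniformly at random. Each point of a codeword repeats an earlier image with conditional probability at most $1/q$. So (a) fails for a given codeword with probability at most $2^{q^2}q^{-q^2/2}$, and there are only $q^{O(1)}$ codewords.

Call a sequence of actions \emph{$I$-rich} if each has more than $\Delta$ points in $\pi^{-1}(I)$ that lie in no earlier action. For a fixed sequence and a fixed $I$, these conditions concern disjoint sets of points. Each has probability at most $\binom q\Delta q^{-\Delta}\le1/\Delta!$. So the probability that some $I$ has an $I$-rich sequence of length $q^3$ is at most $(2d/\Delta!)^{q^3}=o(1)$. If there is none, let $Y$ be the union of a maximal $I$-rich sequence.
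\end{proof}

We now make the blocks saturate, following \cite{bh}. Put
\[
\sigma=q^{25J+1},\qquad\beta=q\sigma,\qquad\tau=2\sigma,\qquad L=q^c=\beta\tau/2.
\]
For a family $\mathcal F$ of blocks with union $U(\mathcal F)$, and for $\vec y\in[0,1]^d$, define
\[
\gamma(\mathcal F)=\beta|\mathcal F|+|U(\mathcal F)|-\sum_{B\in\mathcal F}|B|,\qquad
\Psi(\vec y,\mathcal F)=\gamma(\mathcal F)+\sum_{a\notin U(\mathcal F)}y_a.
\]
By (F3), $\gamma(\mathcal F)\ge\beta|\mathcal F|-D\binom{|\mathcal F|}2$. Since $D\tau\le\beta/2$,
\begin{equation}\label{e:gamma}
\beta|\mathcal F|/2\le\gamma(\mathcal F)\le\beta|\mathcal F|\qquad\text{whenever }|\mathcal F|\le2\tau.
\end{equation}
Let $r(\vec y)=\min\{L,\min_{|\mathcal F|\le\tau}\Psi(\vec y,\mathcal F)\}$. For a codeword $P$, define $r_P$ in the same way, allowing only families with $B_P\notin\mathcal F$.

\begin{lem}\label{l:rank}
The function $r$ is monotone and concave, takes values in $[0,L]$, and satisfies $r(\vec y\vee\vec y')+r(\vec y\wedge\vec y')\le r(\vec y)+r(\vec y')$. The same holds for every $r_P$.
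\end{lem}
\begin{proof}
Each function is a minimum of nonnegative monotone affine functions, so only the inequality needs proof. If $r(\vec y)$ or $r(\vec y')$ equals $L$, it follows from monotonicity. Otherwise take minimizing families $\mathcal F,\mathcal F'$. The identity
\[
\Psi(\vec y,\mathcal F)=\sum_{B\in\mathcal F}(\beta-|B|)+\sum_a\max\{y_a,\mathbf 1[a\in U(\mathcal F)]\}
\]
shows, term by term, that
\[
\Psi(\vec y\vee\vec y',\mathcal F\cup\mathcal F')+\Psi(\vec y\wedge\vec y',\mathcal F\cap\mathcal F')\le r(\vec y)+r(\vec y').
\]
The second term is at least $r(\vec y\wedge\vec y')$. The first is at least $r(\vec y\vee\vec y')$, because either $|\mathcal F\cup\mathcal F'|\le\tau$ or, by \eqref{e:gamma}, the term is at least $L$. The proof for $r_P$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:query}]
Take the matching network with $n=2q^3$ and the budget $k=qL=q^{c+1}$. For $i\in[q^3]$, let $\vec y^i(\vec x)$ have coordinate $\min\{1,x_a\}$ at each action $a$ with $i\in\pi(a)$, and $0$ elsewhere. The \emph{null instance} has $h_{u_i}=h_{v_i}=h_i$, where $h_i(\vec x)=r(\vec y^i(\vec x))/L$. \emph{Instance $P$} uses $r_P$ in place of $r$.

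These functions are monotone and DR-submodular by Lemma \ref{l:rank}. Indeed, concavity shows that a marginal gain does not increase with its own coordinate, and the inequality shows that it does not increase with the others. The hard distribution is instance $P$ for a uniformly random codeword $P$.

\emph{Instance $P$ has a large optimum.} Let $\vec x$ be the indicator of $B_P$, which is feasible. For $i\in\pi(P)$, the vector $\vec y^i(\vec x)$ is the indicator of at least $L$ actions of $B_P$. By (F3) and \eqref{e:gamma}, every allowed family has $\Psi(\vec y^i(\vec x),\mathcal F)\ge\beta|\mathcal F|/2+L-D|\mathcal F|\ge L$. So $u_i$ and $v_i$ are seeds with probability $1$, and $\OPT\ge q^2/2$.

\emph{The null instance has a small optimum.} Fix a feasible $\vec x$, and let $I$ index the $q^2$ largest values $h_i=h_i(\vec x)$. Apply Lemma \ref{l:hash}(b) and then Lemma \ref{l:cover}. We obtain a family $\mathcal F$ of at most $q^{25J}\le\tau$ blocks such that $|\pi(a)\cap I|\le2\Delta$ for all $a\notin U(\mathcal F)$. Using this family for every $i\in I$ gives
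\[
\sum_{i\in I}h_i\le\frac{q^2\cdot\beta q^{25J}+2\Delta k}L=q+2\Delta q\le3\Delta q.
\]
Hence $h_i\le3\Delta/q$ for $i\notin I$. The empty family gives $\sum_ih_i\le qk/L=q^2$. Thus $\sum_ih_i^2\le6\Delta q$, and $f_c(\vec x)\le7\Delta q$ by \eqref{e:match}.

\emph{The instances are hard to tell apart.} Fix the random bits of the algorithm and run it on the null instance. For each query to $h_i$ at $\vec x$, mark the blocks of one family minimizing $\Psi(\vec y^i(\vec x),\cdot)$. Do the same for every $i$ at the output strategy. At most $((n+d)^C+q^3)\tau=O(d^{C+1})$ blocks are marked. There are at least $d^{C+2}$ codewords, so $B_P$ is unmarked with probability $1-o(1)$.

In that case instance $P$ gives the same answers. The output is then the same and has value at most $7\Delta q$. Its ratio is at least $q/(14\Delta)=\Omega(q^{1-3\varepsilon/2})$, whereas $n^{1/3-\varepsilon}=O(q^{1-3\varepsilon})$.
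\end{proof}

\subsection{Explicit Instances}
Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $N_0$ clauses in time $O(2^{cN_0})$ \cite{ipz}.

\begin{thm}\label{t:eth}
Under randomized ETH, no polynomial-time algorithm finds an $n^{1/3-\varepsilon}$-approximation for CAM with probability at least $2/3$. This holds for coverage instances on the matching network with $d\le n^{(\log\log n)^{O_\varepsilon(1)}}$.
\end{thm}

We use the quasi-linear PCP theorem \cite{bs,dinur}. For constants $c_0,\delta>0$, it maps a formula with $N_0$ clauses, in polynomial time, to a 3-CNF formula with $N=O(N_0\log^{c_0}N_0)$ clauses. Satisfiability is preserved. If the input is unsatisfiable, no assignment satisfies more than $(1-\delta)N$ clauses of the output. By repeating the output formula we may assume $N\ge N_0$. Put
\begin{gather*}
\alpha=(\log N_0)^{-c_0-1},\quad J=\lceil3/\varepsilon\rceil,\quad\ell=2^J,\quad s=\lceil16/(\alpha\delta)\rceil,\quad\eta=\delta/(4s^2),\\
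q=\lceil4/(\alpha^\ell\eta)\rceil,\qquad\kappa=\bigl\lfloor\tfrac13\exp\bigl(\alpha^\ell\eta N/(2\ell)\bigr)\bigr\rfloor,\qquad\Delta=\kappa^\varepsilon.
\end{gather*}
Thus $s$ and $q$ are polylogarithmic in $N$, and $\log\kappa=N/\mathrm{polylog}\,N$. We take $N_0$ sufficiently large.

There are $\kappa$ left \emph{colors} and $\kappa$ right colors. Each color $i$ receives a set $U_i$ that contains each clause independently with probability $\alpha$. With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(P1)] Every $U_i$ has at most $2\alpha N$ clauses.
\item[(P2)] For any $q$ disjoint nonempty sets $C_1,\dots,C_q$ of at most $\ell$ colors each, at most $\eta N$ clauses lie outside $\bigcup_j\bigcap_{i\in C_j}U_i$.
\item[(P3)] The sets of any $s$ distinct colors together miss at most $\delta N/4$ clauses.
\end{itemize}
Indeed, (P1) follows from the Chernoff bound. Union bounds over the colors and the missed clauses bound the failure probabilities of (P2) and (P3) by $2^N(2\kappa+1)^{q\ell}e^{-\alpha^\ell q\eta N}$ and $2^N(2\kappa)^se^{-\alpha s\delta N/4}$. Both are at most $2^Ne^{-2N}$.

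A \emph{view} is a color $i$ together with an assignment to the variables of $U_i$ that satisfies all clauses of $U_i$. Two views are \emph{consistent} if they agree on their common variables.

\begin{lem}\label{l:agree}
Assume (P2) and (P3). Let $H$ be a graph on at most $2\kappa$ views, in which adjacent views are consistent and the neighbors of each view have distinct colors. If $H$ has at least $2\kappa\Delta$ edges, then some assignment satisfies more than $(1-\delta)N$ clauses.
\end{lem}
\begin{proof}
Pass to a nonempty subgraph of minimum degree at least $\Delta$. For views $x,y$, let $Z(x,y)$ be the set of clauses containing a variable to which they give different values. Call them \emph{far} if $|Z(x,y)|>\eta N$, and \emph{close} otherwise.

\emph{Step 1: a few colors separate a far pair.} Let $x,y$ be far, so that they are neither equal nor adjacent. Take a maximal family of $x$--$y$ walks of length at most $\ell$ whose sets of interior colors are pairwise disjoint. Suppose it has at least $q$ walks. By (P2), some clause of $Z(x,y)$ lies in $U_i$ for every interior color $i$ of one walk. Every view on that walk assigns the disputed variable, and consistency makes all the values equal, a contradiction.

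Hence there is a set $\Phi(x,y)$ of at most $q\ell$ colors that meets the interior of every $x$--$y$ walk of length at most $\ell$. For close pairs put $\Phi(x,y)=\emptyset$.

\emph{Step 2: a random walk contains a close pair.} Let $X_0,\dots,X_\ell$ be the stationary random walk on $H$. Call a walk $x_0,\dots,x_\ell$ \emph{bad} if $x_a,x_b$ are far whenever $b\ge a+2$. For a bad walk, start with $[a_0,b_0]=[0,\ell]$. For $j=1,\dots,J$, choose $i_j$ strictly between $a_{j-1}$ and $b_{j-1}$ such that
\begin{equation}\label{e:hit}
\text{the color of }x_{i_j}\text{ belongs to }\Phi(x_{a_{j-1}},x_{b_{j-1}}).
\end{equation}
Let $[a_j,b_j]$ be the longer of $[a_{j-1},i_j]$ and $[i_j,b_{j-1}]$, taking the first in a tie. Since $b_j-a_j\ge2^{J-j}$, all $J$ choices are possible.

Fix one of the at most $\ell^J$ patterns $(i_1,\dots,i_J)$, and put $a=a_J$. Consider a second experiment. Draw $x_0$ and $x_\ell$ independently from the stationary distribution. Walk randomly forward from $x_0$ to $x_a$, and backward from $x_\ell$ to $x_{a+1}$. The probability of any walk of $H$ in this experiment is its stationary probability multiplied by
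\[
\frac{\deg(x_a)\deg(x_{a+1})}{2|E(H)|}\ge\frac1{4\kappa^2}.
\]
Reveal the experiment in stages, so that after stage $j$ exactly the positions in $[0,a_j]\cup[b_j,\ell]$ are known. The last view revealed in stage $j$ is $x_{i_j}$. It is a uniform neighbor of a known view, and the set in \eqref{e:hit} is already determined. As neighbors have distinct colors, \eqref{e:hit} has conditional probability at most $q\ell/\Delta$.

The stationary walk is therefore bad with probability at most $4\kappa^2(q\ell^2/\Delta)^J$. This is $o(1)$ because $\Delta^J\ge\kappa^3$. So there are indices $a$ and $b\ge a+2$ such that $X_a,X_b$ are close with probability at least $\ell^{-2}$.

\emph{Step 3: decoding.} Given $X_{a+1}$, the views $X_a$ and $X_b$ are independent. Draw $X_{a+1}$, and then draw conditionally independent copies $y_1,\dots,y_s$ of $X_a$ and $y'_1,\dots,y'_s$ of $X_b$. Apply Jensen's inequality once for each side and once for $X_{a+1}$. It shows that all $s^2$ pairs $y_i,y'_j$ are close with probability at least $\ell^{-2s^2}$. Each copy is reached by a final uniform step, so some two copies on the same side share a color with probability at most $s^2/\Delta<\ell^{-2s^2}$. Fix an outcome with all pairs close and distinct colors on each side.

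Give each variable its value in the first $y'_j$ that assigns it, and set the other variables arbitrarily. Consider a clause that belongs to the clause sets of some $y_i$ and some $y'_j$, and to none of the $s^2$ sets $Z(\cdot,\cdot)$ of these pairs. Our assignment agrees with $y_i$ on it, and so satisfies it. By (P3), at most $\delta N/2+s^2\eta N=3\delta N/4$ clauses are not of this kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eth}]
Reject if (P1) fails or some color has no view. For each left color $i$ and right color $j$, choose an independent uniformly random map $\pi_{ij}$ from the assignments to the common variables of $U_i$ and $U_j$ into $[\kappa]$. We apply it to a view by first restricting the view to those variables.

The matching network has an edge $(u_{ijz},v_{ijz})$ for each $i$, $j$ and $z\in[\kappa]$, so $n=2\kappa^3$. The actions are the views, and $k=2\kappa$. A left view $x$ of color $i$ targets $u_{i,j,\pi_{ij}(x)}$ for all $j$. A right view $y$ of color $j$ targets $v_{i,j,\pi_{ij}(y)}$ for all $i$. By (P1), $d\le2\kappa\,2^{6\alpha N}\le n^{(\log\log n)^{O_\varepsilon(1)}}$. The construction takes time $2^{O(\alpha N)}=2^{o(N_0)}$.

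If the formula is satisfiable, invest one unit in each of the $2\kappa$ views of a satisfying assignment. This gives $\OPT\ge\kappa^2$.

Suppose it is unsatisfiable. For a set $W$ of views, let $\mathrm{val}(W)$ count the edges with both ends targeted by $W$. First fix $W$ with $|W|\le2\kappa$. Let $\mathcal L_{ij}$ and $\mathcal R_{ij}$ be the sets of restrictions, to the common variables, of its views of colors $i$ and $j$. Then
\[
\mathrm{val}(W)\le\sum_{i,j}|\mathcal L_{ij}\cap\mathcal R_{ij}|+\sum_{i,j}\bigl|\{\xi\in\mathcal R_{ij}\setminus\mathcal L_{ij}:\pi_{ij}(\xi)\in\pi_{ij}(\mathcal L_{ij})\}\bigr|.
\]
For each member of $\mathcal L_{ij}\cap\mathcal R_{ij}$, join one view of color $i$ to one view of color $j$ with that restriction. A view has only one restriction for each opposite color, so its neighbors have distinct colors. By Lemma \ref{l:agree}, the first sum is less than $2\kappa\Delta$.

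Condition on the values of each $\pi_{ij}$ on $\mathcal L_{ij}$. The second sum is then a sum of independent indicators with mean at most $\sum_{i,j}|\mathcal L_{ij}||\mathcal R_{ij}|/\kappa\le\kappa$. By the Chernoff bound it exceeds $6\kappa\log_2(d+1)$ with probability at most $(d+1)^{-6\kappa}$. There are at most $(d+1)^{2\kappa}$ sets $W$, and $6\log_2(d+1)\le\Delta$. So with probability $1-o(1)$, every $W$ of size at most $2\kappa$ has $\mathrm{val}(W)\le3\kappa\Delta$.

Now let $\vec x$ be feasible, and put each view $a$ in $W$ independently with probability $\min\{1,x_a\}$. The sum in \eqref{e:match} equals $\mathbb E[\mathrm{val}(W)]$. Splitting the left part $W_L$ and the right part $W_R$ into groups of at most $\kappa$ views gives
\[
\mathrm{val}(W)\le(1+|W_L|/\kappa)(1+|W_R|/\kappa)\cdot3\kappa\Delta.
\]
The two sizes are independent and their means sum to at most $2\kappa$. Hence $f_c(\vec x)\le12\kappa\Delta+1\le13\kappa^{1+\varepsilon}$.

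In the satisfiable case an $n^{1/3-\varepsilon}$-approximation has value $\Omega(\kappa^{1+3\varepsilon})$. On these instances $f_c$ can be evaluated exactly in polynomial time. So a polynomial-time approximation algorithm would decide 3-SAT with bounded error in time $2^{o(N_0)}$.
\end{proof}

\section{Upper and Lower Bound}
Let $a_u(\vec x)$ be the probability that $u$ is active. Define
\[
\underline{f_c}(\vec x)=\sum_{(u,v)\in E}A_{uv}\Pr[S\cap R(u)\cap R(v)\ne\emptyset],\qquad
Q(\vec x)=\sum_{u\in V}a_u(\vec x)\sum_{v:(u,v)\in E}A_{uv}a_v(\vec x).
\]
The first function is the lower bound of \cite{wang,guo}. The second is a sum of only $n$ products, however dense the network is.

\begin{thm}\label{t:bounds}
Under the IC-model and the LT-model, $\max\{\underline{f_c},Q\}\le f_c\le\underline{f_c}+Q$.
\end{thm}
\begin{proof}
Clearly $\underline{f_c}\le f_c$. Let the \emph{state} of a user consist of its seed indicator and its live incoming edges. The states are independent. Fix an edge $(u,v)$.

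For the upper bound, condition on the event that $u$ is active and $R(u)=W$. This event depends only on states in $W$. If $v$ is active but no seed reaches both users, then a live path from a seed to $v$ avoids $W$. The existence of such a path depends only on states outside $W$ and has probability at most $a_v$. Summing over $W$, the probability that both users are active without a common seed is at most $a_ua_v$.

It remains to show that both are active with probability at least $a_ua_v$. Under the IC-model this is Harris's inequality \cite{harris} for two increasing events of independent bits. Under the LT-model, follow live edges backward from $u$. If $u$ is active, this walk reaches a first seed. Condition on the path up to that seed, with vertex set $W$. The conditioning concerns only states in $W$, and all of $W$ is active. So $v$ is active if it is reachable from $S\cup W$. This last event depends only on states outside $W$, as one sees by starting a path at its last vertex in $W$, if it has one. Its probability is at least $a_v$. Summing over the paths completes the proof.
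\end{proof}

\section{Algorithms}
\subsection{Sums of Products}
Let $\phi_u,\psi_u$, $u\in[n]$, be nonnegative monotone submodular functions on the subsets of a finite set $\Omega$. For an integer $B\ge1$, we maximize
\[
F(X,Y)=\sum_{u\in[n]}\phi_u(X)\psi_u(Y)\qquad\text{subject to }|X|,|Y|\le B.
\]
Write $\phi(i\mid P)=\phi(P\cup\{i\})-\phi(P)$. Let $\Greedy(\phi,b)$ be the set obtained by adding an element of largest marginal gain $b$ times, stopping if $\Omega$ is exhausted. Its value is at least $1-1/e>1/2$ times the maximum over sets of size at most $b$ \cite{nwf}. Note that $F$ is submodular, and hence subadditive, in each argument.

We first treat \emph{unit instances}. In these, all functions take values in $[0,1]$. There are also an unknown feasible pair $(X^*,Y^*)$ and an unknown set $I^*$ of $M\ge1$ indices such that $\phi_u(X^*)=\psi_u(Y^*)=1$ for $u\in I^*$. Put $\Gamma=\lceil n^{1/3}\rceil$, and write $w(I)=\sum_{u\in I}w_u$.

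Algorithm \ref{a:peel} does well when $I^*$ carries a large share of the weights $w$. Algorithm \ref{a:unit} first tries to serve indices individually. If that is too expensive, the marginal gains of a single element of $X^*$ supply suitable weights.

\begin{algorithm}[h]
\caption{Peel$(w,q)$, for $w\in[0,1]^n$ and an integer $q\ge1$}\label{a:peel}
\begin{algorithmic}[1]
\STATE $P\leftarrow\Greedy(\sum_uw_u\phi_u,\ qB)$
\STATE Split $P$ into sets $P_1,\dots,P_q$ of size at most $B$
\STATE Record the pair $(P_j,\Greedy(F(P_j,\cdot),B))$ for every $j$
\RETURN $P$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{l:peel}
On a unit instance, Peel$(w,q)$ has the following properties.
\begin{itemize}
\item[(a)] $\sum_uw_u\phi_u(i\mid P)\le w([n])/(qB)$ for every $i\in\Omega$.
\item[(b)] Some recorded pair has value at least $\frac1{2q}\sum_{u\in I^*}\phi_u(P)$.
\item[(c)] If $q\,w(I^*)\ge2w([n])$, then $\sum_{u\in I^*}\phi_u(P)\ge w(I^*)/2$.
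\end{itemize}
\end{lem}
\begin{proof}
Part (a) is trivial for $i\in P$. Otherwise each of the $qB$ greedy gains is at least its left side, and the gains sum to at most $w([n])$. For (b), use $\sum_jF(P_j,Y^*)\ge F(P,Y^*)\ge\sum_{u\in I^*}\phi_u(P)$ and the greedy guarantee. For (c), submodularity and (a) give
\[
\sum_{u\in I^*}w_u(1-\phi_u(P))\le\sum_{i\in X^*}\sum_uw_u\phi_u(i\mid P)\le w([n])/q\le w(I^*)/2.
\]
The claim follows because $w_u\le1$.
\end{proof}

\begin{algorithm}[h]
\caption{Unit$(\phi,\psi,B)$}\label{a:unit}
\begin{algorithmic}[1]
\FOR{$M=1,\dots,n$}
\STATE $r\leftarrow\lceil M/\Gamma\rceil$,\quad $b\leftarrow\lfloor B/r\rfloor$,\quad $q\leftarrow\lceil16n/(\Gamma M)\rceil$
\STATE $X_u\leftarrow\Greedy(\phi_u,b)$ and $Y_u\leftarrow\Greedy(\psi_u,b)$ for every $u$
\STATE Call $u$ \emph{cheap} if $\phi_u(X_u)\ge1/8$ and $\psi_u(Y_u)\ge1/8$
\STATE Record $(\bigcup X_u,\bigcup Y_u)$, with unions over $r$ cheap indices, or over all if there are fewer
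\STATE $P\leftarrow$ Peel$(\mathbf 1,\Gamma)$
\STATE For every $i\in\Omega$, set $w^i_u=\min\{1,(b+1)\phi_u(i\mid P)\}$ and run Peel$(w^i,q)$
\ENDFOR
\STATE Repeat with the roles of $(\phi,X)$ and $(\psi,Y)$ exchanged
\RETURN the best recorded pair
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{l:unit}
On a unit instance, Algorithm \ref{a:unit} returns a feasible pair of value at least $M/(1152\,\Gamma)$.
\end{lem}
\begin{proof}
All recorded pairs are feasible. Consider the iteration with the correct $M$.

If at least $M/2$ indices are cheap, line 5 records a value of at least $\min\{r,M/2\}/64\ge M/(128\Gamma)$. This happens whenever $M\le\Gamma$, since then $b=B$. Otherwise $M>\Gamma$, and after possibly exchanging the two sides there is a set $I'\subseteq I^*$ with $|I'|\ge M/4$ such that
\begin{equation}\label{e:costly}
\phi_u(H)<1/4\qquad\text{for all }u\in I'\text{ and }|H|\le b.
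\end{equation}

Let $P$ be the set from line 6. If $\sum_{u\in I^*}\phi_u(P)\ge M/16$, then Lemma \ref{l:peel}(b) gives a value of at least $M/(32\Gamma)$. By Lemma \ref{l:peel}(c), this happens whenever $M\ge2n/\Gamma$. So assume that the sum is less than $M/16$ and that $\Gamma<M<2n/\Gamma$.

We claim that every $u\in I'$ satisfies
\[
\sum_{i\in X^*}w^i_u\ge(b+1)\bigl(3/4-\phi_u(P)\bigr).
\]
Let $H=\{i\in X^*:w^i_u=1\}$. If $|H|\ge b+1$, the claim is immediate. Otherwise it follows from \eqref{e:costly} and
\[
1=\phi_u(X^*)\le\phi_u(P)+\phi_u(H)+\sum_{i\in X^*\setminus H}\phi_u(i\mid P).
\]
Summing the claim over $I'$ gives $\sum_{i\in X^*}w^i(I^*)\ge(b+1)M/8$. Together with Lemma \ref{l:peel}(a), this shows that some $i\in X^*$ has
\[
w^i(I^*)\ge\frac{(b+1)M}{8B}\ge\frac M{8r},\qquad w^i([n])\le\frac{(b+1)n}{\Gamma B}.
\]
In particular $q\,w^i(I^*)\ge2w^i([n])$. By Lemma \ref{l:peel}(b) and (c), Peel$(w^i,q)$ records a value of at least $M/(32rq)$. Finally, the range of $M$ gives $r\le2M/\Gamma$ and $q\le18n/(\Gamma M)$. Hence $rq\le36n/\Gamma^2\le36\Gamma$.
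\end{proof}

\begin{thm}\label{t:products}
For arbitrary nonnegative monotone submodular $\phi_u,\psi_u$, a deterministic algorithm finds an $O(n^{1/3}\log^2n)$-approximation to the maximum of $F$, using $\mathrm{poly}(n,|\Omega|)$ operations and value queries.
\end{thm}
\begin{proof}
Let $(X^*,Y^*)$ be optimal, with value $F^*>0$. Let $\alpha_u$ and $\beta_u$ be the values that $B$ greedy steps attain for $\phi_u$ and $\psi_u$. Then $\phi_u(X^*)\le2\alpha_u$ and $\psi_u(Y^*)\le2\beta_u$. The number $\mu=\max_u\alpha_u\beta_u$ satisfies $0<\mu\le F^*$.

The indices with $\phi_u(X^*)\psi_u(Y^*)<\mu/(2n)$ contribute at most $F^*/2$. Every other index has $\phi_u(X^*)\ge\mu/(4n\beta_u)\ge\alpha_u/(4n)$. For each of these there are powers of two $\sigma,\tau\in[1/(8n),4]$ with
\[
\sigma\alpha_u\le\phi_u(X^*)<2\sigma\alpha_u,\qquad\tau\mu\le\phi_u(X^*)\psi_u(Y^*)<2\tau\mu.
\]
There are $O(\log^2n)$ pairs $(\sigma,\tau)$. So one of them is shared by a set $I^*$ of $M$ indices with $M\tau\mu=\Omega(F^*/\log^2n)$.

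For every pair $(\sigma,\tau)$, run Algorithm \ref{a:unit} on
\[
\phi'_u=\min\Bigl\{1,\frac{\phi_u}{\sigma\alpha_u}\Bigr\},\qquad\psi'_u=\min\Bigl\{1,\frac{2\sigma\alpha_u\psi_u}{\tau\mu}\Bigr\},
\]
taking both to be zero if $\alpha_u=0$. Return the output with the largest $F$. Truncation preserves monotonicity and submodularity. For the pair found above, the truncated functions form a unit instance with the set $I^*$. Since $\phi_u\psi_u\ge(\tau\mu/2)\phi'_u\psi'_u$, Lemma \ref{l:unit} gives a value of $\Omega(\tau\mu M/\Gamma)$.
\end{proof}

\subsection{Sampling and the Lattice}
\begin{thm}\label{t:main}
Consider CAM under the IC-model or the LT-model, with value queries to monotone DR-submodular strategy functions and with $\OPT>0$. There is a randomized algorithm that, with probability at least $1-2^{-n}$, returns an $O(n^{1/3}\log^2n)$-approximation after $\mathrm{poly}(n,d,T/\OPT)$ operations and queries.
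\end{thm}
\begin{proof}
The algorithm runs in rounds $j=1,2,\dots$, using a halving search as in IMM \cite{imm}.

\emph{Sampling.} In round $j$, put $\eta=2^{-j}$ and draw $\theta=(2n+j)/\eta^2$ independent realizations, with reverse reachable sets $R_1(\cdot),\dots,R_\theta(\cdot)$. For $W\subseteq V$, the function $\mathcal H_W(\vec x)=1-\prod_{v\in W}(1-h_v(\vec x))$ is monotone and DR-submodular \cite[Lemmas 2 and 3]{cwy}. So are
\[
\hat a_u=\frac1\theta\sum_{i=1}^\theta\mathcal H_{R_i(u)},\qquad
\hat L=\frac1\theta\sum_{i=1}^\theta\sum_{(u,v)\in E}A_{uv}\mathcal H_{R_i(u)\cap R_i(v)}.
\]
Define $\hat Q$ as $Q$, with $\hat a_u$ in place of $a_u$.

For each of the $2^n$ seed sets, consider the $n+m$ events that it meets $R(u)$ or $R(u)\cap R(v)$. By Hoeffding's inequality, all their empirical frequencies are within $\eta$ of their probabilities, except with probability $2^{n+1}(n+m)e^{-4n-2j}\le2^{-n-j}$. With probability at least $1-2^{-n}$ this holds in every round. Averaging over the seed set then gives, for all $\vec x$ at once,
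\begin{equation}\label{e:est}
|\hat L(\vec x)-\underline{f_c}(\vec x)|\le\eta T,\qquad|\hat Q(\vec x)-Q(\vec x)|\le2\eta T.
\end{equation}

\emph{Optimization.} Let $K=\lfloor k/t\rfloor$. If $K\le1$, find maximizers $\vec x_L$ of $\hat L$ and $\vec x_Q$ of $\hat Q$ by enumeration. Otherwise put
\[
\lambda=\max\{1,\lfloor K/(2d)\rfloor\},\qquad B=\lfloor K/(2\lambda)\rfloor,\qquad\Omega=[d]\times[4B].
\]
Then $1\le B\le2d$. For $X\subseteq\Omega$, let $\vec x(X)$ invest $\lambda t$ in action $i$ for each element of $X$ with first coordinate $i$. This turns monotone DR-submodular functions into monotone submodular ones, and $\vec x(X)$ is feasible when $|X|\le2B$.

Every feasible strategy is dominated by some $\vec x(Z)$ with $|Z|\le4B$. If $\lambda=1$, this holds because $K\le2B+1$. If $\lambda\ge2$, then $d\le B$, and rounding every coordinate up uses at most $K/\lambda+d<3B+2$ elements.

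Apply Theorem \ref{t:products} to
\[
\phi_u(X)=\hat a_u(\vec x(X)),\qquad\psi_u(Y)=\sum_{v:(u,v)\in E}A_{uv}\hat a_v(\vec x(Y)).
\]
For its output $(X,Y)$, put $\vec x_Q=\vec x(X\cup Y)$, so that $\hat Q(\vec x_Q)\ge F(X,Y)$. Splitting $Z$ into four parts shows that $\max\hat Q\le16\max F$. Let $\vec x_L$ come from $B$ greedy steps on $\hat L(\vec x(\cdot))$. The same splitting gives $\max\hat L\le8\hat L(\vec x_L)$. Hence $\hat v=\max\{\hat L(\vec x_L),\hat Q(\vec x_Q)\}$ satisfies $\max(\hat L+\hat Q)\le\rho\hat v$ for some $\rho=O(n^{1/3}\log^2n)$. By Theorem \ref{t:bounds} and \eqref{e:est},
\begin{equation}\label{e:opt}
\OPT\le\rho\hat v+3\eta T.
\end{equation}

\emph{Stopping.} Stop in the first round with $\hat v\ge4\eta T$, and return the strategy attaining $\hat v$. By Theorem \ref{t:bounds} and \eqref{e:est}, its value is at least $\hat v-2\eta T\ge\hat v/2$. By \eqref{e:opt}, $\OPT\le(\rho+1)\hat v$, so the ratio is at most $2(\rho+1)$. Inequality \eqref{e:opt} also forces a stop once $\eta T\le\OPT/(4\rho+3)$, which bounds the running time.
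\end{proof}

\begin{rem}
Suppose that each user can be made a seed with probability at least $p_0$ by some strategy of cost at most $k/2$. Targeting both ends of the strongest edge shows that $T/\OPT\le m/p_0^2$. The running time is then polynomial in $n$, $d$ and $1/p_0$.
\end{rem}

\section{Conclusion}
Consider value-query algorithms for CAM that run in time polynomial in $n$, $d$ and $T/\OPT$. When $d$ is unrestricted, Theorems \ref{t:query} and \ref{t:main} show that the infimum of their approximation exponents in $n$ is exactly $1/3$. Under randomized ETH the same is true for explicit coverage instances. The difficulty is already present on a matching with almost no diffusion, where it comes from the overlaps among marketing actions.

Our results do not determine the best factor of order $n^{o(1)}$. They also leave open whether a polynomial loss can be proved against all polynomial-time algorithms when $d$ is bounded by one fixed polynomial in $n$.

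\end{document}
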